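\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\sg}[1]{\lceil #1\rfloor}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Predefined-time Stabilization\\ for a Class of High-order Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Zhang and Xu on high-order It\^o systems in strict-feedback form. Suppose that the drift and diffusion terms are continuous and obey weighted growth bounds, and that the control coefficients lie in known positive intervals. Then a continuous state feedback makes the origin stable in probability and keeps the expected settling time below any assigned number, for every initial state and every weak solution. Each backstepping step uses one identity on the graph of the virtual control and the boundedness of one quotient, in place of the term-by-term estimates of the original proof. One example illustrates the design. A second shows that, under these hypotheses alone, continuous feedback cannot guarantee uniqueness of weak solutions.
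\end{abstract}

\section{Introduction}

Many control tasks require the state to reach an equilibrium, and not merely to approach it. Finite-time stability \cite{BB} provides a settling time that depends on the initial state. Fixed-time stability \cite{Pol} bounds this time uniformly, and predefined-time stability \cite{ST} lets the designer choose the bound.

For It\^o systems the settling time is random, and one seeks to bound its expectation. Lyapunov criteria for this purpose were developed in \cite{YKMY,YYK}, finite-time controllers in \cite{KYMY,WZ}, and fixed-time controllers in \cite{Min}. Zhang and Xu \cite[Theorem 3.1]{ZX} obtained predefined-time stabilization for high-order strict-feedback systems with unknown control coefficients. Like the other proofs we know for such systems, theirs uses the technique of adding a power integrator \cite{QL}. All first and second derivatives of the new Lyapunov term are computed, and four groups of cross terms are estimated in four propositions. The resulting sums of powers are then converted back into powers of the Lyapunov function.

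This paper proves the same theorem without those estimates. The simplification comes from three points.
\begin{itemize}
\item[1.] The term added to the Lyapunov function vanishes, together with its gradient and Hessian, on the graph of the previous virtual control. On that graph the inequality to be proved is exactly the induction hypothesis. The decay rate is therefore chosen once and never changes.
\item[2.] Off the graph the new control acts, and the required gain is the quotient of two known functions. One only has to check that this quotient is bounded on bounded sets.
\item[3.] The gains are taken constant near the origin. The quotient is then exactly invariant under weighted dilations there, so its boundedness follows from continuity. No analysis at infinity is needed.
\end{itemize}

The ingredients have well-known sources. Testing a Lyapunov inequality only where the control has no effect is the principle of Artstein \cite{Art}, and its worst-case form is treated in \cite{FK}. The function $B$ in \eqref{eq:B} is the desingularizing function of Praly, d'Andr\'ea-Novel and Coron \cite{PAC}. We square it for the reason that led Deng and Krsti\'c \cite{DK} to quartic Lyapunov functions. The closest arguments are the deterministic homogeneous backstepping proofs of Coron and Praly \cite{CP} and of d'Andr\'ea-Novel, Coron and Perruquetti \cite[Theorem 3.2]{ACP}, together with the domination lemma of Andrieu, Praly and Astolfi \cite[Lemma 2.13]{APA}. Our quotient argument is a variant of that lemma with a state-dependent gain. A different stochastic backstepping step, for asymptotic stability and differentiable coefficients, was given recently in \cite{Mol}. Our contribution is to combine the classical ideas into a short global proof for the uncertain stochastic system of \cite{ZX}. None of these control-theoretic results is assumed; we use only calculus and textbook stochastic analysis.

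Section 2 contains the definitions and a proof of the Lyapunov criterion. Section 3 proves the main theorem. Two examples are given in Section 4 and conclusions in Section 5. The Appendix concerns only the second example.

\medskip
Notation: $\R^n$ is Euclidean space with norm $\|\cdot\|$, $\R^0=\{0\}$ and $\R_+=[0,\infty)$. We write $\bar x_i=(x_1,\dots,x_i)$, $\partial_i=\partial/\partial x_i$, $\sg{a}^p=\sign(a)|a|^p$, $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Probability and expectation are $\Prob$ and $\E$, and $\Cl^k$ means $k$ times continuously differentiable.

\section{Stochastic predefined-time stabilization}

Consider the system
\begin{equation}\label{eq:gen}
dx=f(x,u)\,dt+g(x,u)\,dw,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $w$ is a standard scalar Wiener process, and $f,g$ are continuous and vanish at $(0,0)$. A \emph{feedback} is a continuous function $u=u^*(x)$ with $u^*(0)=0$. The generator of the closed loop is
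\[
\Lg=\sum_i f_i\,\partial_i+\tfrac12\sum_{i,k}g_ig_k\,\partial_i\partial_k ,
\]
with coefficients evaluated at $(x,u^*(x))$. An It\^o equation with continuous coefficients has, from each initial state, a weak solution defined up to its explosion time \cite[Chapter IV, Theorem 2.3]{IW}. The settling time of a solution is $T=\inf\{t\ge0:x(t)=0\}$.

\begin{definition}\label{def:ft}
The closed loop is \emph{stochastically finite-time stable} if its weak solutions almost surely do not explode, and all of them have the following properties.
\begin{itemize}
\item Almost surely, $T<\infty$ and $x(t)=0$ for all $t\ge T$.
\item For any $\varepsilon,R>0$ there is $\delta=\delta(\varepsilon,R)>0$ such that $\Prob(\|x(t)\|<R\ \text{for all }t\ge0)\ge1-\varepsilon$ whenever $\|x_0\|<\delta$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:pt}
System \eqref{eq:gen} is \emph{stochastically predefined-time stabilizable} if, for each $\varsigma>0$, some feedback makes the closed loop stochastically finite-time stable with $\E T\le\varsigma$ for all initial states and all weak solutions.
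\end{definition}

\begin{remark}\label{rem:uniq}
As in \cite[Definition 1]{YYK}, these properties are required of every weak solution. In \cite{ZX}, weak uniqueness is part of the definition of an admissible control, but it is not verified for the controller constructed there. It cannot be verified in general: Example \ref{ex:nonuniq} satisfies all the hypotheses of \cite[Theorem 3.1]{ZX}, yet no continuous feedback gives uniqueness. We therefore prove stability and the time bound for all solutions, and we prove uniqueness when the plant is locally Lipschitz away from the origin.
\end{remark}

The next criterion contains \cite[Theorem 2.1]{ZX}; take $\gamma=\beta/\alpha$ in the notation used there. For $\Cl^1$ rates it is found in Yu, Yin and Khoo \cite[Theorem 1 and Remark 7]{YYK}. We follow their argument, with a smoothing of the rate.

\begin{theorem}\label{th:lyap}
Let $\gamma:\R_+\to\R_+$ be continuous, nondecreasing and positive on $(0,\infty)$, with $\int_0^\infty ds/\gamma(s)\le\varsigma<\infty$. Suppose that a feedback and a positive definite, radially unbounded function $V\in\Cl^2(\R^n)$ satisfy
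\[
\Lg V(x)\le-\gamma(V(x)),\qquad x\ne0 .
\]
Then the closed loop is stochastically finite-time stable, and every weak solution has $\E T\le\varsigma$.
\end{theorem}

\begin{proof}
Take any weak solution and let $\tau_R=\inf\{t:\|x(t)\|\ge R\}$. For $U\in\Cl^2(\R^n)$, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\E U(x(t\wedge\tau_R))=U(x_0)+\E\int_0^{t\wedge\tau_R}\Lg U(x(s))\,ds .
\end{equation}
The coefficients vanish at the origin, so $\Lg V\le0$ everywhere. Taking $U=V$ yields
\[
\Prob(\tau_R<\infty)\le V(x_0)\Big/\inf_{\|x\|\ge R}V(x).
\]
Letting $R\to\infty$ excludes explosion, and letting $x_0\to0$ gives stability in probability. Moreover, $V(x(t))$ is a nonnegative continuous local supermartingale, hence a supermartingale, so it stays at zero once it gets there.

For $\varepsilon>0$ put
\[
\psi_\varepsilon(s)=\frac1\varepsilon\int_{s+\varepsilon}^{s+2\varepsilon}\frac{dv}{\gamma(v)},\qquad
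U(x)=\int_0^{V(x)}\psi_\varepsilon(s)\,ds .
\]
The function $\psi_\varepsilon$ is $\Cl^1$ and nonincreasing on $\R_+$, and it increases to $1/\gamma$ on $(0,\infty)$ as $\varepsilon\downarrow0$. Hence $U\in\Cl^2$, $0\le U\le\varsigma$, and $\Lg U\le\psi_\varepsilon(V)\Lg V\le0$. By \eqref{eq:dynkin},
\[
\E\int_0^{t\wedge\tau_R\wedge T}(\psi_\varepsilon\gamma)(V(x(s)))\,ds\le\varsigma .
\]
Let $\varepsilon\downarrow0$ and $t,R\uparrow\infty$. Monotone convergence gives $\E T\le\varsigma$.
\end{proof}

\section{Controller design in strict-feedback form}

Consider the high-order system
\begin{equation}\label{eq:sys}
dx_i=\big(h_i\sg{x_{i+1}}^{q_i}+f_i(\bar x_i)\big)\,dt+g_i(\bar x_i)\,dw,\qquad i=1,\dots,n,\qquad x_{n+1}=u,
\end{equation}
where $q_i\ge1$, the functions $f_i,g_i$ are continuous, and the coefficients $h_i$ are unknown. Fix
\[
-\frac1{1+\sum_{s=1}^{n-1}q_1\cdots q_s}<\kappa<0,
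\]
and define weights by $r_1=1$ and $q_ir_{i+1}=r_i+\kappa$. Since $q_1\cdots q_i\,r_{i+1}=1+\kappa\big(1+\sum_{s=1}^{i-1}q_1\cdots q_s\big)$, we have $1=r_1>r_2>\dots>r_{n+1}>0$.

\begin{assumption}\label{as:growth}
There are known constants $\varpi_{ik},\rho_{ik}\ge0$ and known continuous functions $\phi_i,\varphi_i\ge0$ such that
\[
|f_i(\bar x_i)|\le\phi_i(\bar x_i)\sum_{k=1}^i|x_k|^{\varpi_{ik}+\frac{r_i+\kappa}{r_k}},\qquad
|g_i(\bar x_i)|\le\varphi_i(\bar x_i)\sum_{k=1}^i|x_k|^{\rho_{ik}+\frac{2r_i+\kappa}{2r_k}} .
\]
\end{assumption}

\begin{assumption}\label{as:h}
There are known constants with $0<\underline h_i\le h_i\le\overline h_i$.
\end{assumption}

\begin{remark}
These are the hypotheses of \cite[Theorem 3.1]{ZX}, slightly relaxed. That theorem also requires $q_i>1$, and smooth $\phi_i,\varphi_i$ that vanish at the origin.
\end{remark}

Let $\Delta_\lambda y=(\lambda^{r_1}y_1,\dots,\lambda^{r_j}y_j)$. We say that a function $F$ on $\R^j$ or $\R^j\setminus\{0\}$ has \emph{degree} $d$ if, within some ball about the origin,
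\[
F(\Delta_\lambda y)=\lambda^dF(y),\qquad 0<\lambda\le1 .
\]
Nothing is required outside that ball. Degrees add under products, a $p$th power multiplies the degree by $p$, and $\partial_i$ lowers it by $r_i$. A \emph{gain} is a smooth positive function on $\R^j$ that is constant near the origin. Every gain has degree $0$.

\begin{lemma}\label{lem:deg}
Let $F$ be continuous on $\R^j\setminus\{0\}$ and have degree $d$.
\begin{itemize}
\item[(a)] If $d=0$, then $F$ is bounded on bounded sets. If $d>0$, then $F(y)\to0$ as $y\to0$.
\item[(b)] If $d>2$ and $F$ is $\Cl^2$ off the origin, then setting $F(0)=0$ makes it $\Cl^2$ on $\R^j$.
\end{itemize}
Furthermore, every function that is bounded on bounded sets lies strictly below some gain.
\end{lemma}

\begin{proof}
Fix a small sphere $\Sigma$ about the origin. Every $y\ne0$ inside $\Sigma$ equals $\Delta_\lambda y^\circ$ with $y^\circ\in\Sigma$ and $0<\lambda\le1$, and $\lambda\to0$ as $y\to0$. Thus $|F(y)|\le\lambda^d\max_\Sigma|F|$, which proves (a). In (b), the derivatives of order at most two have degree at least $d-2>0$. They tend to zero by (a), and the mean value theorem gives the claim.

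For the last statement take $k(\|y\|)$, where $k>0$ is smooth, nondecreasing and constant near $0$, and $k(m)$ exceeds the supremum of the given function on $\{\|y\|\le m+1\}$ for each integer $m\ge0$.
\end{proof}

We next collect the uncertainty in one operator. Put $N_i=\sum_{k\le i}|x_k|^{1/r_k}$, and choose a gain $M_i(\bar x_i)$ above both $\phi_i\sum_{k\le i}|x_k|^{\varpi_{ik}}$ and $\varphi_i\sum_{k\le i}|x_k|^{\rho_{ik}}$. Assumption \ref{as:growth} gives
\begin{equation}\label{eq:FG}
|f_i|\le F_i:=M_iN_i^{r_i+\kappa},\qquad |g_i|\le G_i:=M_iN_i^{r_i+\kappa/2}.
\end{equation}
We use only that these majorants are continuous functions of $\bar x_i$, of degrees $r_i+\kappa$ and $r_i+\kappa/2$. For $V\in\Cl^2(\R^j)$, define the worst-case generator of the first $j$ equations by
\begin{equation}\label{eq:H}
\Hg_jV(\bar x_j,x_{j+1})=\max\Big\{\sum_{i\le j}\big(\eta_i\sg{x_{i+1}}^{q_i}+a_iF_i\big)\partial_iV
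+\frac12\sum_{i,k\le j}b_ib_kG_iG_k\,\partial_i\partial_kV\Big\},
\end{equation}
where the maximum is over $\eta_i\in[\underline h_i,\overline h_i]$ and $a_i,b_i\in[-1,1]$. This parameter set is compact, so $\Hg_jV$ is continuous. If $V$ has degree $d$, then $\Hg_jV(\bar x_j,0)$ has degree $d+\kappa$, because every term in \eqref{eq:H} does, on a common ball. Finally, $\eta_j$ occurs in only one term, so
\begin{equation}\label{eq:split}
\Hg_jV(\bar x_j,v)=\Hg_jV(\bar x_j,0)-\underline h_j\,|\partial_jV|\,|v|^{q_j}\qquad\text{whenever }v\,\partial_jV\le0 .
\end{equation}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:growth} and \ref{as:h}, system \eqref{eq:sys} is stochastically predefined-time stabilizable in the sense of Definition \ref{def:pt}. The feedback is $\Cl^2$ off the origin and depends only on $\varsigma$, $\kappa$, the $q_i$ and the known bounds. If, in addition, all $f_i,g_i$ are locally Lipschitz as functions on $\R^n\setminus\{0\}$, then the closed-loop solution is unique in law.
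\end{theorem}

\begin{proof}
Given $\varsigma>0$, set
\begin{equation}\label{eq:gamma}
\gamma(s)=\frac{1+8/|\kappa|}{\varsigma}\,\max\{s^{1+\kappa/8},\,s^2\},\qquad\text{so that}\quad\int_0^\infty\frac{ds}{\gamma(s)}=\varsigma .
\end{equation}

\textbf{Step 1: Inductive assumption.} For $j=0,\dots,n$ we construct two functions on $\R^j$:
\begin{itemize}
\item a positive definite, radially unbounded $V_j\in\Cl^2$ of degree $8$;
\item a virtual control $\alpha_j$ of degree $r_{j+1}$, which is $\Cl^2$ off the origin and has $\alpha_j(0)=0$. It is continuous by Lemma \ref{lem:deg}(a).
\end{itemize}
They will satisfy
\begin{equation}\label{eq:ind}
\Hg_jV_j(\bar x_j,\alpha_j(\bar x_j))+\gamma(V_j(\bar x_j))<0\qquad\text{for all }\bar x_j\ne0 .
\end{equation}
For $j=0$ take $V_0=\alpha_0=0$; the condition is empty. Now let $1\le j\le n$, and suppose that $V_{j-1}$ and $\alpha=\alpha_{j-1}$ have been found. Write $\bar x_j=(y,z)$ with $z=x_j$, and let $\Gamma=\{z=\alpha(y)\}$.

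\textbf{Step 2: The Lyapunov function.} Put $p=4/r_j\ge4$ and
\begin{equation}\label{eq:B}
B=\int_{\alpha}^{z}\big(\sg{s}^{p-1}-\sg{\alpha}^{p-1}\big)\,ds
=\frac{|z|^p}{p}-z\sg{\alpha}^{p-1}+\frac{p-1}{p}|\alpha|^p,
\qquad V_j=V_{j-1}+B^2 .
\end{equation}
The functions $\sg{\alpha}^{p-1}$ and $|\alpha|^p$ are $\Cl^2$ for $y\ne0$ and have degrees $4-r_j\ge3$ and $4$. By Lemma \ref{lem:deg}(b) they are $\Cl^2$ everywhere. Hence $B$ and $V_j$ are $\Cl^2$, of degrees $4$ and $8$.

The integral shows that $B$ vanishes exactly on $\Gamma$, so $V_j$ is positive definite. A bound on $V_j$ bounds $y$, then $\alpha(y)$, and then $z$ by \eqref{eq:B}. So $V_j$ is radially unbounded. The derivative
\[
S:=\partial_jV_j=2B\,\big(\sg{z}^{p-1}-\sg{\alpha}^{p-1}\big)
\]
is itself $\Cl^2$, has degree $8-r_j$, and vanishes exactly on $\Gamma$.

\textbf{Step 3: The inequality on the graph.} The function
\[
A(\bar x_j)=\Hg_jV_j(\bar x_j,0)+\gamma(V_j(\bar x_j))
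\]
is continuous. It has degree $8+\kappa$, since $\gamma(s)$ is a multiple of $s^{1+\kappa/8}$ for $s\le1$. The nonnegative function $B$ attains its minimum $0$ on $\Gamma$, so $\nabla B=0$ there. Hence $B^2$, its gradient and its Hessian all vanish on $\Gamma$. At these points $V_j$ may be replaced by $V_{j-1}$ in \eqref{eq:H}, and the terms with index $j$ drop out. By the inductive assumption,
\begin{equation}\label{eq:key}
A(y,\alpha(y))=\Hg_{j-1}V_{j-1}(y,\alpha(y))+\gamma(V_{j-1}(y))<0\qquad\text{for }y\ne0 .
\end{equation}
As $\alpha(0)=0$, this says that $A<0$ on all of $\Gamma\setminus\{0\}$.

\textbf{Step 4: The gain.} On $\R^j\setminus\{0\}$ define
\[
\omega=V_j^{(r_j+r_{j+1}-8)/8}\,S,\qquad D=\underline h_j\,|S|\,|\omega|^{q_j},\qquad
Q=\begin{cases}A^+/D&\text{off }\Gamma,\\ 0&\text{on }\Gamma.\end{cases}
\]
The function $\omega$ is $\Cl^2$ of degree $r_{j+1}$. Thus $D$ is continuous, vanishes exactly on $\Gamma$, and has degree $8-r_j+q_jr_{j+1}=8+\kappa$, the same as $A$. So $Q$ has degree $0$. It is also continuous on $\R^j\setminus\{0\}$, because by Step 3 the numerator $A^+$ vanishes in a neighbourhood of each point of $\Gamma\setminus\{0\}$.

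By Lemma \ref{lem:deg}, $Q$ is bounded on bounded sets, and there is a gain $K_j>Q^{1/q_j}$. Set
\begin{equation}\label{eq:alpha}
\alpha_j=-K_j\,\omega,\qquad\alpha_j(0)=0 .
\end{equation}
This function has degree $r_{j+1}$ and is $\Cl^2$ off the origin. By \eqref{eq:split}, the left side of \eqref{eq:ind} equals $A-K_j^{q_j}D$. This is negative on $\Gamma\setminus\{0\}$ by Step 3, and off $\Gamma$ by the choice of $K_j$. The induction is complete.

\textbf{Step 5: The closed loop.} Take $u=\alpha_n(x)$. By \eqref{eq:FG} and Assumption \ref{as:h}, $\Lg V_n(x)$ is one of the numbers maximized in \eqref{eq:H}. Therefore
\[
\Lg V_n(x)\le\Hg_nV_n(x,\alpha_n(x))<-\gamma(V_n(x)),\qquad x\ne0 .
\]
Theorem \ref{th:lyap} gives stochastic finite-time stability and $\E T\le\varsigma$.

Under the additional hypothesis, the closed-loop coefficients are locally Lipschitz off the origin. Two solutions with the same initial state and Wiener process then agree until they reach the origin, where both remain. This is pathwise uniqueness, which implies uniqueness in law by the Yamada--Watanabe theorem \cite[Proposition 5.3.20]{KS}.
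\end{proof}

\begin{remark}
The square in \eqref{eq:B} is what handles the noise. At a point of $\Gamma\setminus\{0\}$, the function $B$ itself would contribute the It\^o term
\[
\tfrac12(p-1)|\alpha|^{p-2}\Big(g_j-\sum_{i<j}g_i\,\partial_i\alpha\Big)^2,
\]
which would spoil \eqref{eq:key}. The added term in \cite{ZX} also vanishes to high order on the graph, but its derivatives are estimated there on the whole space. Steps 3 and 4 replace those estimates \cite[Propositions 6.1--6.5]{ZX}. The gain $K_j$ is specified as any gain above an explicit function, rather than by a closed formula.
\end{remark}

\section{Examples}

The first example shows the form of the design. The second justifies Remark \ref{rem:uniq}.

\begin{example}
Take the planar system of \cite[Section 4]{ZX},
\[
dx_1=\big(h_1\sg{x_2}^{5/3}-\sg{x_1}^{3/4}\big)\,dt+|x_1|\sin x_1\,dw,\qquad dx_2=h_2\sg{u}^{4/3}\,dt,
\]
with $h_1,h_2\in[1,2]$. For $\kappa=-\frac14$ the weights are $(r_1,r_2,r_3)=(1,\frac9{20},\frac3{20})$. We may use the majorants $F_1=|x_1|^{3/4}$, $G_1=\max\{|x_1|^{7/8},|x_1|\}$ and $F_2=G_2=0$.

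For $j=1$ we get $V_1=x_1^8/16$ and $\alpha_1=-k(x_1)\sg{x_1}^{9/20}$. Inequality \eqref{eq:ind} holds for any gain $k$ with
\[
k^{5/3}>1+\frac72\max\{1,|x_1|^{1/4}\}+\frac{66}{\varsigma}\max\{2^{-31/8},\,2^{-8}|x_1|^{33/4}\}.
\]
For $j=2$ we have $p=80/9$, and
\begin{align*}
B&=\tfrac9{80}|x_2|^{80/9}+k^{71/9}x_2\sg{x_1}^{71/20}+\tfrac{71}{80}k^{80/9}x_1^4,\\
u&=-2K_2\,(V_1+B^2)^{-37/40}\,B\,\big(\sg{x_2}^{71/9}+k^{71/9}\sg{x_1}^{71/20}\big).
\end{align*}
With $K_2$ chosen as in Step 4, every weak solution satisfies $\E T\le\varsigma$.
\end{example}

\begin{example}\label{ex:nonuniq}
The scalar system
\begin{equation}\label{eq:ex2}
dx=\sg{u}^2\,dt+x^3|x-1|^{1/4}\,dw
\end{equation}
satisfies our assumptions, and those of \cite{ZX}, with $\kappa=-\frac12$, $\rho_{11}=\frac14$, $\phi_1=0$ and $\varphi_1=x^2(2+x^2)$. Theorem \ref{th:main} provides a feedback under which all weak solutions settle within the assigned mean time. Nevertheless, for every continuous feedback, weak uniqueness fails from $x_0=1$ before the origin is reached. This is proved in the Appendix.
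\end{example}

\section{Conclusion}

Under Assumptions \ref{as:growth} and \ref{as:h}, predefined-time stabilization of system \eqref{eq:sys} follows from the identity \eqref{eq:key} and the boundedness, on bounded sets, of a continuous function of degree zero. A single decay rate serves at every stage of the recursion. The resulting feedback is continuous and is $\Cl^2$ off the origin, and the bound on the expected settling time holds for every weak solution.

\section{Appendix}

The following proposition is not used in Sections 2 and 3. It adapts Girsanov's classical example of nonuniqueness \cite{Gir} by the standard method of scale and time change \cite[Section 5.5]{KS}.

\begin{proposition}
For every continuous feedback, equation \eqref{eq:ex2} with $x_0=1$ has two weak solutions whose laws differ before the first exit from $(\frac12,\frac32)$.
\end{proposition}

\begin{proof}
With $\xi=x-1$, write the closed loop as $d\xi=b(\xi)\,dt+\sigma(\xi)\,dw$. A solution stopped on leaving $J=(-\frac12,\frac12)$ can be continued by the existence theorem quoted in Section 2. We may therefore change the coefficients outside $J$. Keep them continuous, give $b$ compact support, and make $\sigma$ a positive constant on each outer half-line. Then $\sigma$ is bounded and vanishes only at $0$, the function $\sigma^{-2}$ is locally integrable, and $b/\sigma^2$ is integrable.

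Choose $\mu\ge0$ with $\mu|b(0)|<1$, and let $\Psi$ be the inverse of
\[
\xi\longmapsto\int_0^\xi\frac{\exp\big(-\int_0^v2b/\sigma^2\big)}{1+\mu b(0)\sign v}\,dv .
\]
Then $\Psi$ is an increasing bi-Lipschitz bijection of $\R$ with $\Psi(0)=0$. Its derivative $\Psi'$ jumps by $2\mu b(0)$ at $0$. Elsewhere $\Psi''=2(\Psi')^2\,(b/\sigma^2)\circ\Psi$, which is integrable.

Let $W$ be a Wiener process with semimartingale local time $\ell$ at $0$, and set
\[
Z=\Psi(W),\qquad \Theta_t=\int_0^t\frac{\Psi'(W_s)^2}{\sigma(Z_s)^2}\,ds+\mu\ell_t .
\]
The integral ignores the Lebesgue-null set $\{s:W_s=0\}$ and is finite by the occupation formula. Its integrand is bounded below by a positive constant, so $\Theta$ is continuous, strictly increasing and unbounded. The measure $d\ell$ is carried by $\{Z=0\}$, where $\sigma(Z)=0$. The It\^o--Tanaka formula therefore gives
\[
dZ=b(Z)\,d\Theta+dY,\qquad Y=\int\Psi'(W)\,dW,\qquad d\langle Y\rangle=\sigma(Z)^2\,d\Theta .
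\]
Put $\xi=Z\circ\Theta^{-1}$. Then $\xi_t-\int_0^tb(\xi_s)\,ds$ is a continuous local martingale with quadratic variation $\int_0^t\sigma(\xi_s)^2\,ds$. Hence $\xi$ is a weak solution on an extension of the probability space \cite[Proposition 5.4.6]{KS}.

The time that $\xi$ spends at $0$ before leaving $J$ is $\mu\ell_\tau$, where $\tau$ is the exit time of $W$ from $\Psi^{-1}(J)$. Since $\ell_\tau>0$ almost surely, the choices $\mu=0$ and $\mu>0$ give different laws.
\end{proof}

\end{document}
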